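\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\sect}[1]{\bigskip\noindent{\bf #1}\par\medskip}
\newcommand{\subs}[1]{\medskip\noindent{\it #1}\par\medskip}
\newcommand{\stmt}[2]{\medskip\noindent{\bf #1.} {\itshape #2}\par\medskip}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\done}{\hfill$\Box$\par\medskip}

\begin{document}

\begin{center}
{\bf Admissible tests without convex acceptance regions:\\
Analytic statistics in the presence of nuisance parameters}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\sect{Abstract}

{\small
Consider a linear hypothesis in an exponential family with sufficient statistic $(X,V)$, where $V$ belongs to the nuisance parameter. The Birnbaum--Stein method proves admissibility when the acceptance region is convex, whereas the Matthes--Truax theorem requires only its sections given $V$ to be convex. We prove a converse of the latter theorem for real-analytic statistics. Suppose that the family has Lebesgue densities and that its parameters form an open cone of linear forms bounded above on the sample space. This covers compactly supported families and the multinormal model with unknown covariance matrix. If $T(x,v)$ is analytic near the closed convex support and has a positive definite Hessian in $x$, then the test $T>h(V)$ is $d$-admissible against the global alternative for \emph{every} measurable $h$. Such a test need be neither convex nor generalized Bayes. When $\dim X\ge2$, infinite differentiability is not enough, because a transversal seam at a saddle point of the acceptance boundary makes a test inadmissible. For piecewise analytic statistics with transversal seams, the two results give a necessary and sufficient condition. In regular families with bounded densities, we also show that a test dominating the likelihood ratio, Wald or score test gains at most $O(e^{-cn})$ in power near any null point. Finally, for a multinormal mean and a convex cone alternative with nonempty interior, we obtain penalized likelihood ratio tests that have exact $p$-values and are admissible at every level.

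\medskip
{\it AMS subject classification}: 62C15, 62C07, 62H15.}

\sect{1. Introduction and preliminaries}

Let $Y=(X,V)\in\R^p\times\R^{d-p}$, $1\le p<d$, be a sufficient statistic with Lebesgue density
\[
\exp\{\omega'y-\psi(\omega)\}\,m(y),\qquad \omega=(\eta,\zeta)\in\Omega,
\]
where $\Omega$ is open and convex. Let $\K$ be the closed convex support of $m$. The hypotheses are
\[
H_0:\omega\in\Omega_0=\{\omega\in\Omega:\eta=0\}\quad\hbox{vs.}\quad H_1:\omega\in\Omega_1, \tag{1.1}
\]
where $\Omega_0$ is nonempty and lies in the closure of $\Omega_1\subseteq\Omega\setminus\Omega_0$. The alternative is \emph{global} if $\Omega_1=\Omega\setminus\Omega_0$. The guiding example is the test of a zero multinormal mean with unknown covariance matrix, in which $V$ is the uncentred matrix of sums of squares and products.

Tests are functions of $Y$ with values in $[0,1]$. A test $\phi^*$ is \emph{at least as good as} $\phi$ if $E_\omega\phi^*\le E_\omega\phi$ on $\Omega_0$ and $E_\omega\phi^*\ge E_\omega\phi$ on $\Omega_1$. If this always forces equality, $\phi$ is \emph{$d$-admissible}. A level-$\alpha$ test is \emph{$\alpha$-admissible} if no level-$\alpha$ test has power at least as large everywhere and larger somewhere. A similar $d$-admissible test is $\alpha$-admissible.

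Birnbaum [2] and Stein [18] proved admissibility for convex acceptance regions whose normals point in suitable directions. Matthes and Truax [11] proved that the tests with convex \emph{sections} given $V$ form a complete class. Converses of their theorem are known for $p=1$ and for finite sample spaces. In general the converse is false, as shown by Hartley's test (Cohen and Marden [5]) and by step-down tests (Marden and Perlman [10]). The other established route to admissibility is a Bayes representation, either unconditional (Kiefer and Schwartz [9]) or subject to similarity (Chernozhukov et al.\ [4]; see also Montiel Olea [12]). For a simple null hypothesis these two routes account for essentially all admissible tests (Farrell [8], Brown and Marden [3]).

With nuisance parameters they leave a wide gap, since a critical value that depends on $V$ usually destroys convexity. Tsai [19] studied the multinormal problem with a cone alternative. He stressed that the power properties of a statistic change with the rule for choosing its critical value, and he asked whether convexity of the acceptance region can be relaxed in proving $d$-admissibility. We take up this question for the general problem (1.1).

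Our main result, Theorem 3.1, gives a third route. Under Condition (C) below, a statistic that is analytic up to the boundary of $\K$ and has a positive definite (p.d.) Hessian in $x$ yields an admissible test against the global alternative, however its critical value is chosen as a function of $V$. The tool is an approximation by Bayes mixtures with exponentially small error, proved in Section 2. In Section 3 we also show that the resulting tests need not be generalized Bayes, and we derive a large-sample version for the likelihood ratio test (LRT) and the Wald and score tests. In Section 4 we prove a local criterion for inadmissibility. It shows that, for $p\ge2$, analyticity cannot be weakened to smoothness, nor the p.d.\ Hessian to strict convexity. Section 5 returns to the multinormal problem.

\medskip\noindent{\bf Condition (C).} $\Omega$ is a cone, and $\sup_{y\in\K}\omega'y<\infty$ for every $\omega\in\Omega$.
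\medskip

This holds with $\Omega=\R^d$ when $\K$ is compact. It also holds for normal samples with unknown covariance matrices and for gamma samples with unknown shapes and scales. Under (C) the support function of $\K$ is continuous on $\Omega$, so for each $\omega\in\Omega$
\[
\omega'y\le C-c|y|,\qquad y\in\K. \tag{1.2}
\]
Throughout, $c$ and $C$ are positive constants that may change from line to line.

If $\phi^*$ is at least as good as $\phi$ and $f=\phi^*-\phi$, then $E_\omega f=0$ on $\Omega_0$ by continuity. By the uniqueness of Laplace transforms,
\[
\int f(x,v)m(x,v)\,dx=0\ \hbox{ for a.e. }v,\qquad
\int f e^{\omega'y}m\,dy\ge0\ \hbox{ for }\omega\in\Omega_0\cup\Omega_1. \tag{1.3}
\]

\sect{2. A Bayesian approximation of analytic statistics}

For a convex function $H$, write $\ell_z(y)=H(z)+\nabla H(z)'(y-z)$ for its tangent plane at $z$. The following lemma approximates $e^{\lambda H}$ by a \emph{positive} mixture of the exponentials $e^{\lambda\ell_z}$. The mixing density is a saddlepoint integral in the manner of Daniels [6], and the contour shift is a standard device of analytic microlocal analysis (Sj\"ostrand [16]). Barron et al.\ [1] represent maximized likelihoods exactly on finite sample spaces, but with signed weights, which cannot be used in (1.3).

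\stmt{Lemma 2.1}{Let $H$ be real-analytic with p.d.\ Hessian on an open convex set $U\subseteq\R^d$. Let $B$ and $B_1$ be compact convex subsets of $U$, with $B$ in the interior of $B_1$. For all large $\lambda$ there is a continuous function $a_\lambda$ on $B_1$, with $0<a_\lambda\le C\lambda^{d/2}$, such that
\[
F_\lambda(y)=\int_{B_1}e^{\lambda\ell_z(y)}a_\lambda(z)\,dz
\quad\hbox{satisfies}\quad
|F_\lambda(y)e^{-\lambda H(y)}-1|\le Ce^{-c\lambda},\quad y\in B. \tag{2.1}
\]}

\pf For some $r>0$, $H$ extends holomorphically to a neighbourhood of $\{y+it:y\in B_1,\ |t|\le r\}$, and ${\rm Re}\,H(y+it)\le H(y)-c|t|^2$ on this set. Take a smooth even function $\chi$, supported in $|t|<r$ and equal to one on $|t|\le r/2$. For $y\in B_1$ and $\xi\in\R^d$, put $\Phi(y,\xi)=H(y)-\xi'y$ and
\[
I(y,\xi)=\Big(\frac{\lambda}{2\pi}\Big)^d\int\chi(t)\,e^{\lambda\Phi(y+it,\xi)}\,dt .
\]
The substitution $t\to-t$ shows that $I$ is real. Fourier inversion gives
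\[
\int_{\R^d}e^{\lambda\xi'y}I(y,\xi)\,d\xi=e^{\lambda H(y)}. \tag{2.2}
\]
Uniformly in $y$, $\xi$ and $\lambda\ge1$, we have
\begin{align}
|I(y,\xi)|&\le C\lambda^d(1+|\xi|)^{-2d-2}e^{\lambda\Phi(y,\xi)}, \tag{2.3}\\
|\nabla_yI(y,\xi)|&\le Ce^{-c\lambda}e^{\lambda\Phi(y,\xi)}. \tag{2.4}
\end{align}
For (2.3), integrate by parts with the operator $(1-\lambda^{-2}\sum_j\partial_{t_j}^2)^{d+1}$. It multiplies $e^{-i\lambda\xi't}$ by $(1+|\xi|^2)^{d+1}$, and it maps $\chi(t)e^{\lambda H(y+it)}$ to a function bounded by $Ce^{\lambda H(y)}$. For (2.4), note that $\partial_{y_j}$ acts on the exponential as $-i\partial_{t_j}$. Integration by parts moves this derivative onto $\chi$, whose gradient vanishes for $|t|\le r/2$.

The map $\nabla H$ is a diffeomorphism of $U$ onto an open set. Let $\Xi=\nabla H(B_1)$, and for $\xi=\nabla H(z)\in\Xi$ put $\pi_\lambda(\xi)=I(z,\xi)$. The exponent in this integral has no linear term in $t$. Rescaling $t$ by $\lambda^{-1/2}$ therefore gives, uniformly in $z\in B_1$,
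\[
\pi_\lambda(\xi)=\Big(\frac\lambda{2\pi}\Big)^{d/2}\{\det\nabla^2H(z)\}^{-1/2}e^{\lambda\Phi(z,\xi)}\{1+o(1)\}.
\]
Thus $a_\lambda(z)=\pi_\lambda(\xi)e^{-\lambda\Phi(z,\xi)}\det\nabla^2H(z)$ has the stated bounds, and $F_\lambda(y)=\int_\Xi e^{\lambda\xi'y}\pi_\lambda(\xi)\,d\xi$. We compare this integral with (2.2) for $y\in B$.

If $\xi=\nabla H(z)\in\Xi$, the convex function $\Phi(\cdot,\xi)$ is smallest at $z$, so it is at most $\Phi(y,\xi)$ on the segment from $z$ to $y$. By (2.4),
\[
|I(y,\xi)-\pi_\lambda(\xi)|\le Ce^{-c\lambda}e^{\lambda\Phi(y,\xi)}. \tag{2.5}
\]
If $\xi\notin\Xi$, then $|\xi-\nabla H(y)|\ge\delta$ for a fixed $\delta>0$. Move from $y$ in the direction of $\xi-\nabla H(y)$ through a small fixed distance, staying in $B_1$. Along this segment $\Phi(\cdot,\xi)$ decreases at a rate of at least $\delta/2$. Using (2.3) at its far end and (2.4) along it, we get $|I(y,\xi)|\le Ce^{-c\lambda}e^{\lambda\Phi(y,\xi)}$. The geometric mean of this bound and (2.3) gives
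\[
|I(y,\xi)|\le Ce^{-c\lambda}(1+|\xi|)^{-d-1}e^{\lambda\Phi(y,\xi)}. \tag{2.6}
\]
Multiply (2.5) and (2.6) by $e^{\lambda\xi'y}$ and integrate over $\Xi$ and its complement, respectively. This yields (2.1). \done

\sect{3. Beyond the Birnbaum--Stein method}

\subs{3.1 $d$-admissibility and $\alpha$-admissibility}

Part (b) of the following theorem is intended for restricted alternatives.

\stmt{Theorem 3.1}{Assume (C), and let $T$ be real-analytic on an open set $U\supseteq\K$. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] The alternative is global, and $\nabla_x^2T$ is p.d.\ on $\K$.
\item[(b)] $\Omega_1$ is a cone, $U$ is convex, $\nabla^2T$ is p.d.\ and $\nabla T\in\Omega_1$ throughout $U$, and $T(y)\to-\infty$ as $|y|\to\infty$ in $\K$.
\end{itemize}
Then, for every measurable $h$ with values in $[-\infty,\infty]$, the test $\phi=1\{T(X,V)>h(V)\}$ is $d$-admissible. In fact, any test at least as good as $\phi$ equals $\phi$ almost surely.}

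\pf Let $f=\phi^*-\phi$ satisfy (1.3), and suppose that $\{f\ne0\}$ has positive probability. Fix $\omega_0\in\Omega_0$, and for $a>1$ let
\[
B=\{y\in\K:\omega_0'y\ge-a\}.
\]
This set is convex, it is compact by (1.2), and it is cut out of $\K$ by a condition on $v$ alone. We first choose $a$, $B_1$ and $H$ to which Lemma 2.1 applies, in such a way that
\begin{itemize}
\item[(i)] $H-T$ depends only on $v$, and $\lambda\nabla H(z)\in\Omega_0\cup\Omega_1$ for all $z\in B_1$ and $\lambda>0$;
\item[(ii)] $\ell_z(y)\le H^*-1$ for all $z\in B_1$ and $y\in\K\setminus B$.
\end{itemize}
Here $H^*$ is the essential supremum of $H$ on $B\cap\{f\ne0\}$, a set that we require to have positive probability.

In case (b), take $H=T$. Then $\ell_z\le T$. As $a$ grows, $H^*$ does not decrease, while $\sup_{\K\setminus B}T\to-\infty$. So any large $a$ will do.

In case (a), fix $a$ so that $\{f\ne0,\ \omega_0'y\ge1-a\}$ has positive probability. For large $M_1$, the function $H_1=T+M_1|v|^2$ has a p.d.\ Hessian on a convex open neighbourhood of $B$. Choose $B_1$ in this neighbourhood, and put $H=H_1+M\omega_0'y$. As $M\to\infty$, $\nabla H/M\to\omega_0$ uniformly on $B_1$, which gives (i). By (1.2), the tangent planes of $H_1$ at points of $B_1$ are at most $C_1(1+|\omega_0'y|)$ on $\K$. Hence, for $M\ge C_1$ and $y\in\K\setminus B$,
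\[
\ell_z(y)\le C_1(1+a)-Ma,\qquad\hbox{while}\qquad H^*\ge\min_BH_1+M-Ma .
\]
So (ii) holds for large $M$.

By (i) and (1.3), $\int fF_\lambda m\,dy\ge0$. The integrals $\int e^{\ell_z}m\,dy$ are bounded for $z\in B_1$, so (ii) shows that $\K\setminus B$ contributes at most $C\lambda^{d/2}e^{\lambda(H^*-1)}$. Applying (2.1) on $B$, we obtain
\[
\int_Bfe^{\lambda H}m\,dy\ge-Ce^{\lambda(H^*-c)}. \tag{3.1}
\]
Let $g(v)=\min\{h(v)+H-T,\ H^*+1\}$. By the first part of (1.3), $\int_Bfe^{\lambda g}m\,dy=0$. Almost surely on $B$, we have $f\le0$ where $H>g$ and $f\ge0$ where $H\le g$. Subtracting, we find that
\[
\int_B|f|\,\big|e^{\lambda(H-H^*+c)}-e^{\lambda(g-H^*+c)}\big|\,m\,dy\le C \tag{3.2}
\]
for all large $\lambda$. The set $B\cap\{H=g\}$ is null, because $H$ is strictly convex in $x$. Hence the integrand tends to infinity almost surely on $B\cap\{f\ne0,\ H>H^*-c\}$, which has positive probability. This contradicts Fatou's lemma. \done

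Fisher's conditional $p$-value for $T$ is the null probability, given $V$, of exceeding the observed value. It is free of the nuisance parameter. It is exactly uniform under $H_0$, since the conditional law of $T$ is continuous. Rejecting when it is at most $\alpha$ is almost surely a test of the form $T>h(V)$. Thus we have the following.

\stmt{Corollary 3.1}{Under the assumptions of Theorem 3.1, the conditional $p$-value of $T$ gives a similar, $d$-admissible and $\alpha$-admissible test at every level $\alpha\in(0,1)$.}

For example, assume (C), let $\Omega$ be the whole natural parameter space, and add pseudo-data of any weight $\kappa>0$ at an interior point $y_1$ of $\K$. The maximized log-likelihood is $(1+\kappa)\psi^*\{(y+\kappa y_1)/(1+\kappa)\}$, where $\psi^*$ is the convex conjugate of $\psi$. It satisfies (a), and the maximum under $H_0$ is a function of $v$. So the resulting LRT is $d$-admissible against the global alternative for every critical value.

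\subs{3.2 Admissible tests that are not generalized Bayes}

A generalized Bayes test accepts on a set of the form
\[
F(x,v)\le h(v)+k(v)'x. \tag{3.3}
\]
The linear term allows for prior mass that collapses onto $H_0$. The function $F$ is convex in $x$. Being built from Laplace transforms, it is holomorphic in the tube over the interior of the convex hull of the acceptance region. We show that Theorem 3.1 goes beyond these tests, even locally in $v$.

Let $p\ge2$, move the origin to an interior point of $\K$, and write $t=v_1$. The function
\[
\beta(t)=\sum_{j\ge1}8^{-j}e^{-2^j}\cos(2^jt)
\]
is holomorphic for $|{\rm Im}\,t|<1$ and continuous on the closed strip, with $|\beta|\le1/7$ and $|\beta''|\le1$. By Hadamard's gap theorem it cannot be continued across any point of the line ${\rm Im}\,t=1$. Put
\[
b(t)=\epsilon(2+t^2),\qquad a(t)=b(t)+\epsilon\beta(t),\qquad
T=\frac{x_1^2}{a(t)^2}+\frac{x_2^2+\cdots+x_p^2}{b(t)^2}.
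\]
Take $\epsilon$ and a ball $N$ about $v=0$ so small that $\{T\le1,\ v\in N\}$ lies in the interior of $\K$.

\stmt{Proposition 3.1}{Under (C), the test $T>1$ is $d$-admissible against the global alternative. Let $N_1\subseteq N$ be any open ball, let $A=\{T\le1,\ v\in N_1\}$, and let $W$ be the convex hull of $A$. Then $W$ is open, so no point of $A$ has a supporting hyperplane. Moreover, $A$ is not the subset of $W$ defined by (3.3) for any $F$ that is convex in $x$ on $W$ and holomorphic on $W+i\R^d$.}

\pf Admissibility follows from Theorem 3.1(a). Both $a$ and $b$ are strictly convex on $\R$. So the average of the sections at $t-\delta$ and $t+\delta$ contains the section at $t$ in its interior, and $W$ is open.

Suppose that $F$ exists. Replacing it by $F(x,v)+F(-x,v)$, we may take it to be even in $x$, with $k=0$. Fix the coordinates of $v$ other than $t$, and let $F_j(s,t)$ be the value of $F$ when $x_j=s$ and the other coordinates of $x$ vanish. For $t$ in a real interval $J$,
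\[
F_1(a(t),t)=F_2(b(t),t),\qquad \partial_sF_1(a(t),t)>0. \tag{3.4}
\]
The inequality holds because $F_1(\cdot,t)$ is even, convex, analytic and not constant.

For $t\in J$ and $|\tau|\le1$ we have $0<{\rm Re}\,a(t+i\tau)\le a(t)$, and likewise for $b$. The arguments in (3.4) therefore stay in the tube, and the identity extends to $J+i[-1,1]$. The holomorphic function $\partial_sF_1(a(t),t)$ is not identically zero. By the reflection principle it is nonzero at some point of $J+i$. At that point the implicit function theorem continues $a$ holomorphically, which is impossible. \done

\subs{3.3 The likelihood ratio, Wald and score tests}

The classical statistics are usually singular on the boundary of $\K$. A local form of the argument still applies to them, without Condition (C).

Let $\bar Y_n=(\bar X_n,\bar V_n)$ be the mean of $n$ independent observations from a natural exponential family with open parameter space, and consider the global alternative. Fix $\omega_0\in\Omega_0$, with mean $y_0=(x_0,v_0)$. Assume that, under $\omega_0$, the sum of some fixed number of observations has a bounded Lebesgue density.

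\stmt{Theorem 3.2}{Let $T\ge0$ be measurable and analytic near $y_0$, with $T(y_0)=0$ and $\nabla_x^2T(y_0)$ p.d. Let $O$ be any neighbourhood of $\omega_0$. There are $c,C>0$ and a neighbourhood $O_1$ of $\omega_0$ such that the following holds for all large $n$ and all measurable $h$. If $\phi^*(\bar Y_n)$ is at least as good as $\phi=1\{T(\bar Y_n)>h(\bar V_n)\}$ on $O$, then
\[
\sup_{\omega\in O_1}E_\omega|\phi^*-\phi|\le Ce^{-cn}.
\]}

\pf Write $P$ and $E$ for probability and expectation under $\omega_0$, and let $f=\phi^*-\phi$. As in (1.3), $E(f\,|\,\bar V_n)=0$, and $E(fe^{n\xi'\bar Y_n})\ge0$ for all small $\xi$.

Since $\nabla^2T(y_0)$ is nonnegative definite, $H_1=T+|v-v_0|^2$ has a p.d.\ Hessian near $y_0$. Let $B$ and $B_1$ be balls about $y_0$ of small radii $r$ and $2r$. By Chernoff's bound, $P(|\bar Y_n-y_0|>t)\le2de^{-c_0nt^2}$ for $t\le r$. Put $\kappa=c_0r^2$ and $H=\delta H_1$. Take $\delta>0$ so small that $\nabla H(B_1)$ consists of small vectors $\xi$ as above, and
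\[
H\le c_0|y-y_0|^2/4\ \hbox{ on }B,\qquad Ee^{2n\ell_z(\bar Y_n)}\le e^{n\kappa/2}\ \hbox{ for }z\in B_1 .
\]
Then $E(e^{nH};B)\le C$. By the Cauchy--Schwarz inequality, $E(F_n;B^c)\le Cn^{d/2}e^{-n\kappa/4}$. Lemma 2.1 with $\lambda=n$ now gives $E(fe^{nH};B)\ge-Ce^{-cn}$.

Let $g(v)=\min\{\delta h(v)+\delta|v-v_0|^2,\ \kappa/2\}$. Since $E(fe^{ng})=0$, we have $|E(fe^{ng};B)|\le Ce^{-n\kappa/2}$. As in (3.2),
\[
E(|f|\,|e^{nH}-e^{ng}|;B)\le Ce^{-c_1n}.
\]
Let $\epsilon=e^{-c_1n/2}$. Because $H\ge0$, we have $|e^{nH}-e^{ng}|\ge\epsilon/2$ wherever $|H-g|\ge\epsilon$. The rest of $B$ has volume at most $C\epsilon^{1/2}$, since $\partial^2H/\partial x_1^2\ge c$. The density of $\bar Y_n$ is at most $Cn^d$. Hence $E|f|\le Ce^{-cn}$. The Cauchy--Schwarz inequality, applied to the likelihood ratio, extends this bound to all $\omega$ near $\omega_0$. \done

The likelihood ratio, Wald and score statistics, divided by $n$, all satisfy these assumptions. Higher-order comparisons of these tests, such as Mukerjee [13], concern terms of polynomial order. Theorem 3.2 shows that a test which dominates any one of them gains nothing at any polynomial order near $\omega_0$.

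\sect{4. Can the assumptions be weakened?}

In this section $m$ is assumed to be locally bounded away from zero in the interior of $\K$.

\subs{4.1 A criterion for inadmissibility}

We say that $\phi$ has a \emph{seam} at an interior point $y_0=(x_0,v_0)$ of $\K$ if, near $y_0$,
\[
\phi=1\{Q>0\},\qquad Q=Q_1+\sigma(w)u. \tag{4.1}
\]
Here $Q_1,w,u$ are analytic, with $Q_1(y_0)=w(y_0)=0\ne u(y_0)$. The function $\sigma(t)$ vanishes for $t\le0$, and for $t>0$ it equals either $t^k$ or $\exp(-t^{-k})$, where $k$ is a positive integer. Put $Q_2=Q_1+w^ku$ in the first case and $Q_2=Q$ in the second.

The seam is \emph{transversal} if $\nabla_xQ_1$ and $\nabla_xw$ are linearly independent at $y_0$, which requires $p\ge2$. It is \emph{hyperbolic} if some $e\in\R^d$ satisfies
\[
e'\nabla Q_i(y_0)=0,\qquad e'\nabla^2Q_i(y_0)e<0,\qquad i=1,2. \tag{4.2}
\]

\stmt{Theorem 4.1}{If $\phi$ has a transversal hyperbolic seam at $y_0$, there are a test $\phi^*$ and $c>0$ such that $E_\omega\phi^*=E_\omega\phi$ on $\Omega_0$ and
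\[
E_\omega\phi^*\ge E_\omega\phi+c|\eta|^2e^{\omega'y_0-\psi(\omega)},\qquad\omega\in\Omega .
\]
Thus $\phi$ is $d$-inadmissible against every alternative $\Omega_1$.}

The proof bounds the Bayes regret of $\phi$ from below, uniformly over priors, and then uses duality in the manner of Stein [17]. Analyticity of Bayes boundaries is a familiar source of inadmissibility for simple null hypotheses [3]. Here a quantitative form is needed, because the weight that a prior gives to a section can vary very rapidly with $v$.

\medskip
\pf Let $D$ be a small closed ball about $x_0$, and let $N_\rho=\{v:|v-v_0|\le\rho\}$. Take $\rho_0$ much smaller than the radius of $D$. We work on $D\times N_{\rho_0}$, where $A=\{Q\le0\}$ has sections $A_v$. The following facts hold uniformly in $v$.
\begin{itemize}
\item[(G1)] By transversality there are arcs $\gamma_v(\tau)$, analytic in $(\tau,v)$, such that $Q_1=0$ and $w=\tau$ at $(\gamma_v(\tau),v)$, and $\gamma_{v_0}(0)=x_0$. They extend to a fixed complex disc about $\tau=0$. Put $x_v=\gamma_v(0)$ and $y_v=(x_v,v)$.
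\item[(G2)] Choose a unit vector $\nu\perp\nabla_xw(y_0)$ with $\nu'\nabla_xQ_1(y_0)>0$. The Lipschitz function $Q$ increases along $\nu$ at a rate of at least $c$. So, within $D$, the ball of radius $ct$ about $x-t\nu$ is accepted if $Q(x,v)\le0$, and the ball of radius $ct$ about $x+t\nu$ is rejected if $Q(x,v)\ge0$.
\item[(G3)] The span of $\nabla Q_1(y_v)$ and $\nabla Q_2(y_v)$ has constant dimension. Projecting $e$ onto its orthogonal complement gives vectors $e_v$, which we scale so that $|e_v|\le1/2$. By (4.2), $Q(y_v\pm\delta e_v)\le-c\delta^2$ for $0<\delta\le\rho_0$. Hence, with $r=c_1\delta^2$ and $c_1$ small, the balls of radius $3r$ about $y_v\pm\delta e_v$ are accepted.
\end{itemize}

Let $\mathcal X$ be the set of measurable functions $\chi$ on $D\times N_{\rho_0}$ such that $0\le\chi\le1$ on $A$, $-1\le\chi\le0$ off $A$, and $\int_D\chi(x,v)\,dx=0$ for a.e.\ $v$. Consider a finite sum $F=\sum_jb_je^{\omega_j'y}$ with $b_j>0$ and $\eta_j\ne0$, and put $L=\sum_jb_j|\eta_j|^2e^{\omega_j'y}$. We claim that
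\[
L(y_0)\le C_0\sup_{\chi\in\mathcal X}\int\chi F\,dy, \tag{4.3}
\]
with $C_0$ independent of $F$.

The level sets of $F(\cdot,v)$ are null. So we may choose a measurable $h(v)$ for which $\{x\in D:F\le h(v)\}$ has the same volume as $A_v$. Put $G=F-h$ and
\[
\Delta(v)=\int_{A_v}G_+\,dx+\int_{D\setminus A_v}G_-\,dx,\qquad \bar\Delta=\int_{N_{\rho_0}}\Delta(v)\,dv .
\]
The function $\chi=1_A-1\{G\le0\}$ belongs to $\mathcal X$, and $\int\chi F\,dy=\bar\Delta$. Define
\[
s(v)=-\min_DG(\cdot,v)>0,\qquad J(\rho)=\bar\Delta+\int_{N_\rho}s(v)\,dv ,
\]
and note that $\int_{A_v}|G|\,dx\le\Delta(v)+Cs(v)$.

Fix $\rho\ge0$ and $\delta>0$ with $\rho+\delta\le\rho_0$, and fix $v\in N_\rho$. Put
\[
M=s(v)+\Delta(v)+J(\rho+\delta),\qquad \epsilon=\{\Delta(v)/M\}^{1/(p+1)}\le1 .
\]
If $\Delta(v)=0$, use any $\epsilon\in(0,1]$ below and let it tend to zero. The sign $\lesssim$ denotes an inequality up to a factor $\exp(C\delta^{-C})$, with $C$ independent of $F,v,\rho,\delta$.

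\smallskip
{\it Step 1: a bound in a complex ball.} Let $e_1,\dots,e_p$ be the coordinate vectors of $x$. Since $2\cosh t-2\ge t^2$,
\[
r^2L(y)\le\sum_{i=1}^p\{G(y+re_i)+G(y-re_i)-2G(y)\}.
\]
The convex function $L$ is at most its average over a ball of radius $r$ in $\R^d$. By (G3), therefore, $L\le Cr^{-d-2}J(\rho+\delta)$ within distance $r$ of $y_v\pm\delta e_v$. By convexity again,
\[
L(x,v)\lesssim J(\rho+\delta)\qquad\hbox{for }|x-x_v|\le r. \tag{4.4}
\]
At a complex point $z$, all second $x$-derivatives of $G$ are bounded in modulus by $L({\rm Re}\,z,v)$. So, on the complex ball $|z-x_v|\le r$, $G$ differs from its affine Taylor polynomial at $x_v$ by $\lesssim M$. By (G2) this ball contains a real accepted ball of radius $cr$, over which $\int|G|\,dx\le CM$. Hence the coefficients of the Taylor polynomial are $\lesssim M$, and
\[
|G(z,v)|+|\nabla_xG(z,v)|\lesssim M\qquad\hbox{for complex }|z-x_v|\le r. \tag{4.5}
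\]

{\it Step 2: $G$ nearly has the sign of $Q$.} Let $x$ be real, with $|x-x_v|\le r/2$. Compare $G(x,v)$ with its average over the ball given by (G2) for $t=r\epsilon/4$. By (4.5), and because $tM+t^{-p}\Delta(v)\lesssim M\epsilon$,
\[
G_+(x,v)\lesssim M\epsilon\ \hbox{ if }Q(x,v)\le0,\qquad
G_-(x,v)\lesssim M\epsilon\ \hbox{ if }Q(x,v)\ge0. \tag{4.6}
\]

{\it Step 3: crossing the seam.} Take $\tau_1=cr$ so small that $|\gamma_v(\tau)-x_v|\le r/4$ for complex $|\tau|\le2\tau_1$. The function $g(\tau)=G(\gamma_v(\tau),v)$ is holomorphic on this disc, with $|g|\lesssim M$. On $[-\tau_1,0]$ the arc lies in $\{Q=0\}$, so $|g|\lesssim M\epsilon$ there. By the two-constants theorem [15, Section 4.3], a holomorphic function bounded by $K$ on the disc and by $K\epsilon$ on this interval is bounded by $K\epsilon^{\vartheta_0}$ at $\tau_1$, where $\vartheta_0\in(0,1)$ is an absolute constant. Thus, for $a=\gamma_v(\tau_1)$,
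\[
|G(a,v)|\lesssim M\epsilon^{\vartheta_0}. \tag{4.7}
\]

{\it Step 4: the whole section.} The point $a$ is off the boundary, since $|Q(a,v)|\ge c\sigma(\tau_1)$. Let $\hat x$ minimize $G(\cdot,v)$ on $D$. Put $a_\pm=a\pm\theta(\hat x-a)$, where $\theta=c\min\{r,\sigma(\tau_1)\}$. For small $c$, these points are within $r/2$ of $x_v$, and $Q$ has the same sign there as at $a$. By convexity,
\[
G(a_+,v)\le(1-\theta)G(a,v)-\theta s(v),\qquad G(a_-,v)\ge(1+\theta)G(a,v)+\theta s(v).
\]
Apply (4.6) at $a_+$ if $Q(a,v)>0$, and at $a_-$ otherwise. Since $1/\theta\lesssim1$, in both cases
\[
s(v)\lesssim M\epsilon^{\vartheta_0}=\Delta(v)^\vartheta M^{1-\vartheta},\qquad\vartheta=\vartheta_0/(p+1).
\]

{\it Step 5: iteration.} Integrating over $N_\rho$ and using H\"older's inequality gives
\[
J(\rho)\lesssim\bar\Delta^\vartheta J(\rho+\delta)^{1-\vartheta}.
\]
In particular $\bar\Delta>0$. Put $\rho_1=\rho_0/2$ and $\rho_{j+1}=\rho_j+\rho_0/(4j^2)$, so that $\rho_j<\rho_0$. The sequence $l_j=\log\{J(\rho_j)/\bar\Delta\}$ is bounded, and $l_j\le Cj^C+(1-\vartheta)l_{j+1}$. Hence $l_1\le C\sum_jj^C(1-\vartheta)^{j-1}$, which is finite and free of $F$. Now (4.4), with $\rho=0$ and $\delta=\rho_0/2$, gives $L(y_0)\le C_0\bar\Delta$. This proves (4.3).

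\smallskip
{\it Step 6: duality.} The set $\mathcal X$ is convex and weak$^*$ compact. Any finitely many of the inequalities
\[
\int\chi e^{\omega'y}dy\ge C_0^{-1}|\eta|^2e^{\omega'y_0},\qquad\eta\ne0,
\]
have a common solution in $\mathcal X$. Otherwise a separating hyperplane would provide weights $b_j$ that violate (4.3). By compactness, one $\chi$ satisfies all of them. Let $m_0>0$ be a lower bound for $m$ on $D\times N_{\rho_0}$. Then $\phi^*=\phi+m_0\chi/m$, with $\chi=0$ outside this set, is a test with the stated properties. \done

\subs{4.2 Sharpness of Theorem 3.1}

Let $p\ge2$. Translate $x$ so that $(x_0,v_0)$ is an interior point of $\K$ with $x_0=(0,1,0,\dots,0)'$.

\stmt{Corollary 4.1}{Let $h(v)=1+|v-v_0|^2$. The test $T>h(V)$ is $d$-inadmissible for each of the statistics
\[
T=|x|^2+\epsilon_0\exp(-x_1^{-k})1\{x_1>0\}\quad(\epsilon_0>0,\ k=1,2,\dots),\qquad T=x_1^4+x_2^2+\cdots+x_p^2 .
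\]}

\pf The first test has a transversal seam at $(x_0,v_0)$ with $w=x_1$. Any nonzero $e$ with zero $x$-part satisfies (4.2).

For the second, repeat the proof of Theorem 4.1 with $Q=Q_1=Q_2=T-h$ and $\gamma_v(\tau)=(\tau,h(v)^{1/2},0,\dots,0)'$. Along this line $Q=\tau^4$, which takes the place of $\sigma(\tau)$. Only Step 3 changes. For real $|\tau|\le\tau_1$, the point $\gamma_v(\tau)$ is within $C\tau^4$ of $\{Q=0\}$, so $|g(\tau)|\lesssim M(\epsilon+\tau^4)$. Both $g$ and $g''$ are convex. Differences with step $\tau_1\epsilon^{1/4}$ therefore give $|g(0)|+|g'(0)|+g''(0)\lesssim M\epsilon^{1/2}$. Since $g''$ is a nonnegative combination of exponentials, $g''(\tau)^2\le g''(0)g''(2\tau)$. Hence $g''\lesssim M\epsilon^{1/4}$ on $[0,\tau_1]$, and (4.7) holds with $\vartheta_0=1/4$. \done

For small $\epsilon_0$ the first statistic has a p.d.\ Hessian, and it belongs to the Gevrey class of order $1+1/k$. So Theorem 3.1(a) fails for $C^\infty$ statistics, and in every Gevrey class larger than the analytic one. The second statistic is a strictly convex polynomial.

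Likelihood ratio and union-intersection statistics for restricted alternatives are typically assembled from several analytic formulas. Let $T$ be continuous on $\K$ and equal at each point to one of the distinct analytic functions $T_1,\dots,T_l$. A \emph{wall} is a nonempty piece of analytic hypersurface $\{w=0\}$, with $\nabla w\ne0$, in the interior of $\K$, across which $T$ changes from some $T_i$ to another $T_j$. We call $T$ \emph{transversal} if every wall contains a point at which $\nabla_xT_i$ and $\nabla_xw$ are linearly independent.

\stmt{Theorem 4.2}{Assume (C) and the global alternative. Suppose that each $T_i$ satisfies the assumptions of Theorem 3.1(a) and that $T$ is transversal. Then the test $T>h(V)$ is $d$-admissible for every measurable $h$ if and only if $T$ coincides on $\K$ with a single $T_i$.}

\pf Sufficiency is Theorem 3.1. For necessity, consider the proper analytic set $\bigcup_{i\ne j}\{T_i=T_j\}$. Off this set, the index of the piece in use is locally constant. The set consists of smooth hypersurfaces and a closed remainder of codimension at least two, and the remainder does not disconnect the interior of $\K$. So there is a wall unless $T$ is a single piece.

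On an open part of the wall, $T_j-T_i=w^ku$ with $u\ne0$. This part is itself a wall, so it contains a transversal point $y_0$. By transversality, some $e$ with nonzero $v$-part is orthogonal to $\nabla T_i(y_0)$ and $\nabla w(y_0)$. With $h(v)=T(y_0)+M|v-v_0|^2$ and $M$ large, (4.2) holds. Theorem 4.1 applies. \done

\sect{5. Multinormal mean with unknown covariance matrix}

Let $X_1,\dots,X_n$ be independent $N_p(\theta,\Sigma)$ vectors, with $n>p$. Put
\[
x=n^{1/2}\bar X_n,\qquad V=\sum_iX_iX_i',\qquad S=V-xx',\qquad\mu=n^{1/2}\theta .
\]
Then $\omega'y=\mu'\Sigma^{-1}x-\frac12\tr\Sigma^{-1}V$ and $m\propto(\det S)^{(n-p-2)/2}$. The set $\K$ is defined by $S\succeq0$, and (C) holds. We test $\mu=0$ against $\mu\in\C\setminus\{0\}$, where $\C$ is a closed convex cone with nonempty interior. The corresponding set $\Omega_1$ is a cone.

\subs{5.1 The penalized LRT}

Let $\C\ne\R^p$. Let $b$ be continuous and concave on $\C$, zero on its boundary, and positive and analytic in its interior. One may take $b=(\mu_1\cdots\mu_p)^{1/p}$ for the positive orthant and $b=\mu_p$ for the half-space $\mu_p\ge0$. In general, if the dual cone $\C^*$ has dimension $k$, one may take $b(\mu)=(\int_{\C^*}e^{-a'\mu}da)^{-1/k}$. This is a multiple of a negative power mean of linear forms, hence concave, and it vanishes on the boundary [7, Section I.3].

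For a p.d.\ matrix $\Gamma$, $\kappa>0$ and $0<\epsilon<1$, define
\[
T=\max_{\mu\in{\rm int}\,\C}\Big\{\epsilon\log b(\mu)-\tfrac12\log\det W\Big\},\qquad
W=\Gamma+S+(x-\mu)(x-\mu)'+\kappa\mu\mu'. \tag{5.1}
\]
Up to constants, this is the maximized log-likelihood with a normal--inverted Wishart penalty and a barrier. For p.d.\ $S$, as $\epsilon$, $\kappa$ and $\Gamma$ tend to zero, $T+\frac12\log\det V$ tends to $n^{-1}$ times the log likelihood ratio of Perlman [14].

\stmt{Theorem 5.1}{For the statistic (5.1) and every measurable $h$, the test $T>h(V)$ is $d$-admissible against $\C$. Its conditional $p$-value is exactly uniform under every null covariance matrix, and gives an $\alpha$-admissible test at every level.}

\pf We verify (b) of Theorem 3.1. Let $U$ be the open convex set on which $\tilde S=\Gamma+V-xx'/(1+\kappa)$ is p.d. With $\tilde x=x/(1+\kappa)$,
\[
(\det W)^{1/2}=(\det\tilde S)^{1/2}\{1+(1+\kappa)(\mu-\tilde x)'\tilde S^{-1}(\mu-\tilde x)\}^{1/2}.
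\]
This function of $\mu$ has a p.d.\ Hessian and grows linearly. The function $b^\epsilon$ is concave and at most $C(1+|\mu|)^\epsilon$. So the ratio $b^\epsilon/(\det W)^{1/2}$ attains its maximum in the interior of $\C$.

A critical point at which the ratio equals $\varrho$ is also a critical point, and a zero, of $b^\epsilon-\varrho(\det W)^{1/2}$. The latter function has a negative definite Hessian. Hence the ratio has only one critical point $\hat\mu$, and it is a nondegenerate maximum. By the implicit function theorem, $\hat\mu$ and $T$ are analytic on $U$.

Let $l(\mu,y)$ be the function maximized in (5.1). For fixed $\mu$, the matrix $W$ is affine in $y$, with $dW=dV-dx\,\mu'-\mu\,dx'$. Thus
\[
dT=\hat\mu'W^{-1}dx-\tfrac12\tr W^{-1}dV .
\]
So $\nabla T$ is the natural parameter of $(\mu,\Sigma)=(\hat\mu,W)$, which lies in $\Omega_1$.

Next, $\nabla^2T=l_{yy}+l_{y\mu}(-l_{\mu\mu})^{-1}l_{\mu y}$, and both terms are nonnegative definite. The first is the form $\frac12\tr(W^{-1}dW)^2$, so a null direction has $dW=0$. Since $l_\mu=\epsilon\nabla\log b+W^{-1}\{x-(1+\kappa)\mu\}$, the second term then forces $W^{-1}dx=0$. Hence $dx=0$ and $dV=0$, and $\nabla^2T$ is p.d.

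Finally, $W\succeq\Gamma$ on $\K$, so $\det W\ge c\tr W\ge c(1+\tr V+|\mu|^2)$. Therefore $e^T\le C(1+\tr V)^{-(1-\epsilon)/2}$, which tends to zero as $|y|\to\infty$ in $\K$. The last assertion of the theorem is Corollary 3.1. \done

The method also covers some scale-invariant statistics. Let $z_i=x_i^2/V_{ii}\in[0,1]$, an increasing function of the $i$th squared Student statistic.

\stmt{Proposition 5.1}{Let $H$ be analytic near $[0,1]^p$, with positive partial derivatives and p.d.\ Hessian. For every measurable $h$, the test $H(z)>h(V)$ is $d$-admissible against the global alternative.}

\pf For $\xi$ with positive coordinates, take $\eta_i=(2\xi_i)^{1/2}s_i$ and $\Sigma^{-1}=I+{\rm diag}(s_i^2)$ in (1.3), and integrate over $s\in\R^p$. This gives $\int fe^{\xi'z}\tilde m\,dy\ge0$, where $\tilde m=m\,e^{-\tr V/2}\prod_iV_{ii}^{-1/2}$ is integrable because $n\ge2$. The first part of (1.3) also holds with $\tilde m$ in place of $m$. Apply Lemma 2.1 in the variable $z$, with $B=[0,1]^p$. Then (3.1) and (3.2) follow with $\tilde m$, there being no sample points outside $B$. The level sets of $H(z)$ in $x$ are null, so $f=0$ as before. \done

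\subs{5.2 The finite union-intersection test and the conditional LRT}

Now let $\C$ be the positive orthant, and let $R$ be the correlation matrix of $S$. The finite union-intersection test (FUIT) rejects when
\[
\max_i\,x_i/S_{ii}^{1/2}>k(R). \tag{5.2}
\]
The Bonferroni version, considered in [19], has constant $k$. The Dunnett-type version takes $k(R)$ proportional to the upper $\alpha$ point of the maximum of a normal or Student vector with correlation matrix $R$. This function is analytic. Its partial derivatives are negative by Plackett's identity, and $k(I)>0$ when $\alpha<1-2^{-p}$.

Part (i) below is a direct application of Stein's method [18], included for contrast.

\stmt{Theorem 5.2}{Consider the positive orthant alternative.
\begin{itemize}
\item[(i)] The FUIT with a constant $k>0$ is $d$-admissible.
\item[(ii)] Let $p\ge3$. If $k$ is analytic near $I$, $k(I)>0$, and all $k_{ij}=\partial k/\partial R_{ij}$ are negative at $I$, then the FUIT is $d$-inadmissible.
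\item[(iii)] Let $p\ge2$ and $0<\alpha<1-2^{-p}$. The conditional LRT of Wang and McDermott [20], which has size $\alpha$ given $V$, is both $d$-inadmissible and $\alpha$-inadmissible.
\end{itemize}}

\pf (i) The rejection region is the union of the half-spaces $2sx_i-s^2V_{ii}>k^2/(1+k^2)$ over $i$ and rational $s>0$. The parameter $\eta=2\lambda se_i$, $\Sigma^{-1}=I+2\lambda s^2e_ie_i'$ lies in $\Omega_1$. Letting $\lambda\to\infty$ in (1.3) shows that $f=0$ almost surely on each half-space. Then $f\ge0$ and $f$ has null mean zero, so $f=0$.

For the other parts we use one observation. Suppose that two directions $e^{(0)}$ and $e^{(1)}$ are orthogonal to both $\nabla Q_i(y_0)$, and that both $Q_i$ have zero second derivative along $e^{(1)}$. Suppose also that the two mixed derivatives along $e^{(0)}$ and $e^{(1)}$ are equal and nonzero. Then $e^{(0)}+te^{(1)}$ satisfies (4.2) for large $|t|$ of the appropriate sign.

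(ii) Take $y_0$ with $S=I$ and $x=(k_0,k_0,0,\dots,0)'$, where $k_0=k(I)$. Near $y_0$, (4.1) holds with
\[
Q_i=x_i/S_{ii}^{1/2}-k(R),\qquad w=Q_2-Q_1,\qquad\sigma(t)=t_+,\qquad u=1.
\]
At fixed $V$ we have $\nabla_xw=(1+k_0^2)(e_2-e_1)$ and $\partial Q_1/\partial x_3=k_0(k_{13}+k_{23})\ne0$. So the seam is transversal.

Let $e^{(1)}$ increase $V_{33}$ alone. Let $e^{(0)}$ be the direction with $dS_{13}=dS_{31}=1$ and $dx_1=dx_2=k_{13}$, all other entries of $dS$ and $dx$ being zero. It is orthogonal to both gradients. For $i=1,2$,
\[
\frac{\partial Q_i}{\partial V_{33}}=\frac1{2S_{33}}\sum_{j\ne3}R_{j3}\,k_{j3}(R).
\]
This vanishes on the line through $y_0$ in the direction $e^{(1)}$, and its derivative along $e^{(0)}$ is $k_{13}/2\ne0$. So the seam is hyperbolic, and Theorem 4.1 applies.

(iii) Write $\|x\|^2=x'V^{-1}x$, and let $\pi_V$ be the projection onto $\C$ in this norm. We have
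\[
\det\{S+(x-\mu)(x-\mu)'\}/\det V=(1-\mu'V^{-1}x)^2+\|\mu\|^2(1-\|x\|^2).
\]
Minimizing along each ray of $\C$ shows that the likelihood ratio is an increasing function of $\|\pi_Vx\|^2/(1-\|x\|^2)$. Given $V$, the null law of $V^{-1/2}x$ is that of $Z/(|Z|^2+\chi^2_{n-p})^{1/2}$, where $Z$ is standard normal and independent of $\chi^2_{n-p}$. The conditional critical value $k(V)$ therefore solves
\[
\sum_{j=1}^pw_j(V)\,P(\chi_j^2/\chi_{n-p}^2>k)=\alpha ,
\]
where the $w_j(V)$ are the chi-bar-square weights for the covariance matrix $V$. These are sums of products of normal orthant probabilities [14]. So $k(I)>0$, and near $I$ the function $k$ is analytic and depends only on the correlations of $V$.

When the only nonzero correlation is $\varrho$, in position $(1,p)$,
\[
\sum_{j=0}^pw_jt^j=\Big(\frac{1+t}2\Big)^{p-2}\Big\{\frac{(1+t)^2}4+(t^2-1)\frac{\arcsin\varrho}{2\pi}\Big\}.
\]
The tail probabilities increase strictly with $j$, so $k_{1p}=\partial k/\partial V_{1p}>0$ at $I$.

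Take $y_0$ on the acceptance boundary, with $V=I$, $x_p=0$ and $x_j>0$ for $j<p$. Near $y_0$, (4.1) holds with
\[
Q_1=\{1+k(V)\}\|x\|^2-k(V),\qquad w=-x_p,\qquad\sigma(t)=t_+^2,\qquad u=-1/V_{pp}.
\]
The seam is transversal, and $\nabla Q_1(y_0)=\nabla Q_2(y_0)$. Let $e^{(1)}$ increase $V_{pp}$ alone. Let $e^{(0)}$ change $V$ only through $dV_{1p}=dV_{p1}=1$, with $dx$ chosen to make it orthogonal to the gradient. Up to terms of second order at $y_0$,
\[
\frac{\partial Q_i}{\partial V_{pp}}=\frac{1-|x_0|^2}2\sum_{j<p}k_{jp}V_{jp},\qquad i=1,2.
\]
So the seam is hyperbolic. The test given by Theorem 4.1 is again similar of size $\alpha$, and it is strictly more powerful. \done

\sect{6. General remarks}

For the statistics of Theorem 3.1, the choice of critical value has no bearing on $d$-admissibility. It may come from a least favourable null distribution, from an average over the nuisance parameter, or from conditioning on $V$. With the last choice, one procedure provides an exact $p$-value, a similar Neyman--Pearson test at each level, and admissibility in Wald's sense. By Lemma 2.1 the test is a limit of conditional Bayes tests on compact sets, although by Proposition 3.1 it need not be generalized Bayes itself.

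Two limitations remain. First, Theorem 3.1 requires analyticity up to the boundary of the sample space. This excludes scale-invariant statistics in the multinormal problem, including the unpenalized LRT. Proposition 5.1 treats one class of such statistics exactly, and Theorem 3.2 gives only a large-sample bound. Second, Theorems 3.1 and 4.1 do not classify every test with convex sections. They do not cover seams that fail to be transversal or hyperbolic, or smoothness classes lying strictly between the analytic class and the Gevrey classes.

\sect{References}

\begin{enumerate}
\item A. Barron, T. Roos, K. Watanabe, Bayesian properties of normalized maximum likelihood and its fast computation. arXiv:1401.7116 (2014).
\item A. Birnbaum, Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. Ann. Math. Statist. 26 (1955) 21--36.
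\item L.D. Brown, J.I. Marden, Complete class results for hypothesis testing problems with simple null hypotheses. Ann. Statist. 17 (1989) 209--235.
\item V. Chernozhukov, C. Hansen, M. Jansson, Admissible invariant similar tests for instrumental variables regression. Econometric Theory 25 (2009) 806--818.
\item A. Cohen, J.I. Marden, On the admissibility and consistency of tests for homogeneity of variances. Ann. Statist. 17 (1989) 236--251.
\item H.E. Daniels, Saddlepoint approximations in statistics. Ann. Math. Statist. 25 (1954) 631--650.
\item J. Faraut, A. Kor\'anyi, Analysis on Symmetric Cones. Oxford University Press, 1994.
\item R.H. Farrell, Towards a theory of generalized Bayes tests. Ann. Math. Statist. 39 (1968) 1--22.
\item J. Kiefer, R. Schwartz, Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. Ann. Math. Statist. 36 (1965) 747--770.
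\item J.I. Marden, M.D. Perlman, On the inadmissibility of step-down procedures for the Hotelling $T^2$ problem. Ann. Statist. 18 (1990) 172--190.
\item T.K. Matthes, D.R. Truax, Tests of composite hypotheses for the multivariate exponential family. Ann. Math. Statist. 38 (1967) 681--697.
\item J.L. Montiel Olea, Admissible, similar tests: A characterization. Econometric Theory 36 (2020) 347--366.
\item R. Mukerjee, Comparison of tests in the multiparameter case II. A third-order optimality property of Rao's test. J. Multivariate Anal. 33 (1990) 31--48.
\item M.D. Perlman, One-sided testing problems in multivariate analysis. Ann. Math. Statist. 40 (1969) 549--567.
\item T. Ransford, Potential Theory in the Complex Plane. Cambridge University Press, 1995.
\item J. Sj\"ostrand, Singularit\'es analytiques microlocales. Ast\'erisque 95 (1982).
\item C. Stein, A necessary and sufficient condition for admissibility. Ann. Math. Statist. 26 (1955) 518--522.
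\item C. Stein, The admissibility of Hotelling's $T^2$-test. Ann. Math. Statist. 27 (1956) 616--623.
\item M.-T. Tsai, Towards a unified theory for testing statistical hypothesis: Multinormal mean with nuisance covariance matrix. arXiv:2411.12532 (2024).
\item Y. Wang, M.P. McDermott, Conditional likelihood ratio test for a nonnegative normal mean vector. J. Amer. Statist. Assoc. 93 (1998) 380--386.
\end{enumerate}

\end{document}
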